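# Graphical Modelling with Hidden Factors via the Sorted ℓ1-Norm: Minimax Rates and a Polynomial Gap to the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical SLOPE (Gslope) has been observed to estimate the precision matrix of strongly correlated variables more accurately than the graphical lasso (Glasso). We prove that the gap can be a power of the sample size. We consider $n$ Gaussian observations in dimension $p\ge n$, with bounded variances. The precision matrix is the sum of a sparse part, with at most $d=o(\sqrt n/\log p)$ nonzero entries per row, and a dense part with entries $O(1/p)$, such as hidden factors produce. The sparse part and its inverse have bounded absolute row sums.

Gslope is tuned by the Benjamini–Hochberg sequence with one added step, whose constants depend only on these bounds and on a prescribed confidence level. It then attains the rate $dp\log p/n$, which for $d\ge2$ is minimax even without factors. This holds in Kullback–Leibler loss for pervasive factors, and in squared Frobenius norm, after eigenvalue truncation, for factors of any strength. Under irrepresentability and $d^4\log p=o(n)$, its largest entries give a graph without false edges. In the equicorrelated model Gslope has error $O(p\log p/n)$. In that model, if $\log p=o(n^{1/10})$, Glasso has error at least $p/(\sqrt n\log^4p)$ for all tuning parameters simultaneously.

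## 1 Introduction

Large collections of measurements are often driven by a few common causes which are not recorded. Asset returns respond to the market, and gene expression levels respond to batch effects. Local interactions between the variables are superimposed on these global effects, and a useful model of the dependence has to account for both.

A Gaussian graphical model encodes conditional independence by the zeros of the precision matrix $\Theta^*=\Sigma^{-1}$. Given independent observations $x^{(1)},\dots,x^{(n)}\sim\mathcal N_p(0,\Sigma)$, let $S=n^{-1}\sum_j x^{(j)}x^{(j)\prime}$. Penalized likelihood estimators take the form

$$
\widehat\Theta=\arg\min_{\Theta\succ0}\ \{\operatorname{tr}(S\Theta)-\log\det\Theta+\mathrm{Pen}(\Theta)\}. \tag{1}
$$

Glasso (Friedman et al., 2008) uses $\mathrm{Pen}(\Theta)=\lambda\sum_{i\ne j}|\Theta_{ij}|$. Gslope (Riccobello et al., 2022; see also Mazza-Anthony et al., 2019) uses the sorted $\ell_1$-norm of Bogdan et al. (2015), which gives larger weights to larger entries.

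Riccobello et al. report that Gslope is more accurate than Glasso on clustered networks and on portfolio data. Existing theory does not say how large this advantage can be. In sparse regression, SLOPE replaces $\log p$ by $\log(p/s)$ in the risk without knowing the sparsity $s$ (Su and Candès, 2016), but a suitably tuned Lasso has the same rate (Bellec et al., 2018). For Gslope, Hejný et al. (2026) derive the limit distribution for fixed $p$ and study hidden factors by simulation. Graczyk et al. (2025) prove pattern recovery under an irrepresentability condition.

Hidden factors are usually handled by methods designed for them. Chandrasekaran et al. (2012) add a nuclear norm penalty and assume $n\gtrsim p$; see also Meng et al. (2014). Ren and Zhou (2012) threshold a CLIME-type estimator, and obtain entrywise error $\sqrt{\log p/n}$ when the latent contribution is entrywise small and $\Sigma$ has bounded spectrum. Fan et al. (2018) first remove principal components. In regression, Chernozhukov et al. (2017) fit sparse plus dense signals with two penalties.

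On the negative side, the Lasso can be confined to the slow rate $n^{-1/2}$ on particular designs (Dalalyan et al., 2017; Zhang et al., 2017). Latent structure can also destroy the selection consistency of Glasso (Heinävaara et al., 2016).

In this article we show that sorting the penalty is enough to accommodate hidden factors. Gslope fits no low-rank component and does not estimate the number of factors. With a suitable tuning sequence it nevertheless attains, over the class defined in Section 2.1, the minimax rate of the model without factors. Glasso loses a factor $\sqrt n$, up to logarithms, already in the equicorrelated model, however it is tuned. To our knowledge this is the first polynomial separation between the two estimators. All proofs are in the Appendix.

## 2 Gslope for Gaussian Graphical Models with Hidden Factors

### 2.1 The model and the estimator

We write $\langle X,Y\rangle=\operatorname{tr}(X'Y)$. The spectral norm, the Frobenius norm and the largest absolute row sum are $\|X\|$, $\|X\|_F$ and $\|X\|_r$. The maximum and the sum of the absolute entries are $|X|_\infty$ and $|X|_1$, and $|X|_{1,\rm off}$ omits the diagonal. For a set $\mathcal S$ of index pairs, $X_{\mathcal S}$ is $X$ with the entries outside $\mathcal S$ set to zero.

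Fix $K\ge2$. The class $\mathcal C(K,d)$ consists of the positive definite matrices $\Theta^*=\Omega-L$ such that $\Omega\succ0$ has at most $d$ nonzero entries in each row and

$$
\|\Omega\|_r\le K,\qquad \|\Omega^{-1}\|_r\le K,\qquad |L|_\infty\le K/p,\qquad \max_i\Sigma_{ii}\le K. \tag{2}
$$

The condition on $L$ is the spikiness condition of Agarwal et al. (2012). The norm $\|\Sigma\|$ may be of order $p$. We call the model *pervasive* if $\Sigma$ has no eigenvalue in $(2K,p/K)$.

The main example is $X=Bf+e$, with independent $f\sim\mathcal N(0,I)$ and $e\sim\mathcal N(0,\Omega^{-1})$. Here $\Omega$ describes the graph conditional on the factors, and

$$
0\preceq L=\Omega B(I+B'\Omega B)^{-1}B'\Omega\preceq\|\Omega^{-1}\|\,\Omega\Pi\Omega,
$$

where $\Pi$ projects on the columns of $B$. Thus $|L|_\infty=O(1/p)$ whenever $\max_i\Pi_{ii}=O(1/p)$, whatever the strength of the factors. If the rows of $B$ are bounded and $\lambda_{\min}(B'B)\gtrsim p$, this holds and the model is pervasive for a suitable $K$. A bounded number of equicorrelated blocks of comparable sizes, with fixed correlations in $(0,1)$, is a special case.

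Let $m=p(p-1)/2$, and let $|\theta|_{(1)}\ge\dots\ge|\theta|_{(m)}$ be the sorted absolute entries of $\Theta$ above the diagonal. Gslope is the estimator (1) with penalty

$$
J_\lambda(\Theta)=2\sum_{k=1}^m\lambda_k|\theta|_{(k)},\qquad\lambda_1\ge\dots\ge\lambda_m>0 .
$$

With the factor 2, a constant sequence gives Glasso. We measure accuracy by the Frobenius norm and by

$$
\mathcal K(\Theta,\Theta^*)=\operatorname{tr}(\Theta^{*-1}\Theta)-\log\det(\Theta^{*-1}\Theta)-p,
$$

which is twice the Kullback–Leibler divergence $\mathrm{KL}(\text{true}\,\|\,\text{fitted})$. We write $\widetilde\Theta$ for $\widehat\Theta$ with its eigenvalues truncated from above at $2K$.

### 2.2 Selection of the tuning sequence

The Benjamini–Hochberg (BH) sequence of Riccobello et al. (2022) is

$$
b_k=\frac{t_k}{\sqrt{n-2+t_k^2}},
$$

where $t_k$ is the $1-\alpha k/(2m)$ quantile of Student's distribution with $n-2$ degrees of freedom. We raise a vanishing fraction of its terms:

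$$
\lambda_k=b_k+\mu\,\mathbf 1\{k\le k_0\},\qquad 
\mu=A\sqrt{\frac{\log p}{n}},\qquad k_0=\Big\lceil\frac{c\,p^2}{2A\sqrt{\log p}}\Big\rceil . \tag{3}
$$

This sequence depends neither on $d$ nor on the factors, and any algorithm for Gslope can be used with it.

Informally, the step works as follows. To represent a strong factor, the estimate needs a dense part of $\ell_1$-mass of order $p$. The $\ell_1$-norm is indifferent to how this mass is spread, so Glasso puts it on the relatively few entries where the noise is most favourable. The step in (3) charges an extra price $\mu$ for everything above the data-driven level

$$
\hat\tau=|\hat\theta|_{(k_0)} .
$$

A level of order $1/p$ is high enough for the factors to be fitted beneath it, and low enough to keep their mass spread out.

### 2.3 Accuracy of estimation

Throughout Section 2 we assume that

$$
n\to\infty,\qquad p\ge n,\qquad d\log p=o(\sqrt n). \tag{4}
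$$

**Theorem 1.** *Fix $K\ge2$ and $\delta\in(0,1)$. There are $c,\alpha_0>0$, depending only on $K$ and $\delta$, with the following property. Fix $\alpha\in(0,\alpha_0]$ and $A\ge A_0(K,\delta,\alpha)$, and let $\widehat\Theta$ be Gslope with the sequence (3). Assume (4). Then for all large $n$ and every $\Theta^*\in\mathcal C(K,d)$, with probability at least $1-\delta$,*

$$
\|\widetilde\Theta-\Theta^*\|_F^2\le C\,\frac{s\log p}{n},
$$

*and, if the model is pervasive,*

$$
\mathcal K(\widehat\Theta,\Theta^*)\le C\,\frac{s\log p}{n}.
$$

*Here $s\le dp$ is the number of nonzero entries of $\Omega$, including the diagonal, and $C=C(K,\delta,\alpha,A)$.*

Theorem 1 needs no irrepresentability condition and no lower bound on the nonzero entries of $\Omega$. All $p^2$ entries of $\Theta^*$ may be nonzero, and they need not have any ties. A standard argument shows that the rate cannot be improved.

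**Proposition 2.** *Assume (4) and $d\ge2$. There is $c'=c'(K)>0$ such that, for large $n$, every estimator has squared Frobenius error at least $c'dp\log p/n$ with probability at least $1/2$, for some $\Theta^*\in\mathcal C(K,d)$ with $L=0$. The same holds for the loss $\mathcal K$.*

### 2.4 Control of the edges between distinct connectivity components

A single hidden factor can connect all nodes in the graph of $\Theta^*$, so the graph of interest is that of $\Omega$. We estimate it by

$$
\widehat E=\{(i,j):i\ne j,\ |\widehat\Theta_{ij}|>\hat\tau\}.
$$

Let $\mathcal S$ be a symmetric set of pairs which contains the support of $\Omega$ and has at most $d$ elements in each row. The irrepresentability condition of Ravikumar et al. (2011), stated for $\Omega$ alone, is

$$
|(\Omega^{-1}H\Omega^{-1})_{\mathcal S^c}|_\infty\le(1-1/K)\,|(\Omega^{-1}H\Omega^{-1})_{\mathcal S}|_\infty
\quad\text{for all symmetric }H=H_{\mathcal S}. \tag{5}
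$$

**Theorem 3.** *In the setting of Theorem 1, assume also (5) and $d^4\log p=o(n)$. Then for all large $n$, with probability at least $1-\delta$,*

$$
\hat\tau\le C/p,\qquad|\widehat\Theta-\Theta^*|_\infty\le2K^2\mu,\qquad
\{(i,j):i\ne j,\ |\Omega_{ij}|\ge3K^2\mu\}\subset\widehat E\subset\mathcal S .
$$

If $\mathcal S$ consists of all pairs within the connectivity components of $\Omega$, the left side of (5) vanishes. This gives an asymptotic counterpart, in the presence of hidden factors, of the component guarantee of Riccobello et al. (2022).

**Corollary 4.** *In the setting of Theorem 1, suppose that the components of the graph of $\Omega$ have at most $d$ nodes, with $d^4\log p=o(n)$. Then for all large $n$, with probability at least $1-\delta$, no edge of $\widehat E$ joins two distinct components.*

## 3 Comparison with Glasso

Let $\Sigma=I+\mathbf 1\mathbf 1'$, so that all correlations equal $1/2$. Then $\Theta^*=I-\mathbf 1\mathbf 1'/(p+1)$ is a pervasive model in $\mathcal C(K,1)$. Let $\widehat\Theta_\lambda$ be the Glasso estimate with parameter $\lambda$.

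**Theorem 5.** *Let $\Sigma=I+\mathbf 1\mathbf 1'$, $p\ge n\to\infty$ and $\log p=o(n^{1/10})$. With probability tending to one, simultaneously for all $\lambda>0$, each of*

$$
\|\widetilde\Theta_\lambda-\Theta^*\|_F^2,\qquad\|\widehat\Theta_\lambda-\Theta^*\|_F^2,\qquad\mathcal K(\widehat\Theta_\lambda,\Theta^*)
$$

*is at least $p/(\sqrt n\log^4p)$.*

The bound therefore covers cross-validation, information criteria and oracle tuning. In the same model Theorem 1 gives Gslope the error $O(p\log p/n)$. For $p=n$, the Kullback–Leibler loss of Gslope is $O(\log n)$, whereas that of Glasso is at least $\sqrt n/\log^4n$.

## 4 Discussion

Over the class (2), the sorted $\ell_1$-penalty can change the exponent of the estimation rate. It lets one penalized likelihood fit a sparse graph and a dense factor structure together. The other methods mentioned in the Introduction handle factors by additional modelling or thresholding, and we make no negative claim about them.

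The results have some limits. They concern the sequence (3), and we do not prove that the unmodified BH sequence has the same properties. The constants come from an asymptotic argument and are not tuning recommendations. The estimator is applied to the sample covariance matrix, without standardization. Finally, (2) allows only a bounded number of large eigenvalues. Extensions to a growing number of factors and to the heavy-tailed estimator Tslope remain open.

# APPENDIX

We argue along an arbitrary sequence of models, which gives uniformity over the class, and take $n$ large. For Theorem 1, $\mathcal S$ is the support of $\Omega$. For Theorem 3, it is the set in (5). In both cases $s=|\mathcal S|$. In Sections A–C no constant depends on $A$, although the speed of convergence of the $o(\cdot)$ terms may.

## A Preliminaries

By (2), $\|\Theta^*\|\le\|\Theta^*\|_r\le2K$. Let $P$ project on the eigenvectors of $\Sigma$ with eigenvalue above $2K$, and let $Q=I-P$.

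**Lemma 6.** *The rank of $P$ is at most $4K^4$. Every eigenvalue $\sigma>2K$ of $\Sigma$, with unit eigenvector $v$, satisfies $\sigma\le Kp$ and $|v|_\infty\le2K^2/\sqrt p$. In particular $\|Q\|_r\le C(K)$.*

*Proof.* We have $\sigma\le\operatorname{tr}\Sigma\le Kp$ and $\Omega v=Lv+v/\sigma$. Hence $|v|_\infty\le K\{K/\sqrt p+|v|_\infty/(2K)\}$. Also $v'Lv\ge1/K-1/\sigma\ge1/(2K)$, while $\|L\|_F\le K$. This bounds the rank. ∎

**Lemma 7.** *Let $\Theta_1,\Theta_2\succ0$ and $\|\Theta_2\|\le\kappa$. For symmetric $Y$ with $\|Y\|\le1/(2\kappa)$,*

$$
\langle Y,\Theta_1-\Theta_2\rangle\le\mathcal K(\Theta_1,\Theta_2)+\kappa^2\|Y\|_F^2. \tag{6}
$$

*Moreover, for any $\widehat\Theta\succ0$, the matrix $R=\widetilde\Theta-\Theta^*$ satisfies $\|R\|\le2K$ and*

$$
\|R\|_F^2\le\langle R,\widehat\Theta-\Theta^*\rangle,\qquad\|R\|_F^2\le16K^2\,\mathcal K(\widehat\Theta,\Theta^*). \tag{7}
$$

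*Proof.* Put $\bar Y=\Theta_2^{1/2}Y\Theta_2^{1/2}$. The maximum of $\langle Y,\Theta_1-\Theta_2\rangle-\mathcal K(\Theta_1,\Theta_2)$ over $\Theta_1$ is $-\log\det(I-\bar Y)-\operatorname{tr}\bar Y\le\|\bar Y\|_F^2$. This proves (6). The matrix $\widetilde\Theta$ is the Frobenius projection of $\widehat\Theta$ on the convex set $\{\Theta\preceq2KI\}$, which contains $\Theta^*$. This gives the first part of (7). The second follows from (6) with $Y=R/(8K^2)$. ∎

**The noise and the weights.** Put $\xi=S-\Sigma$, $u=p/\sqrt n$ and $\beta=2k_0\mu$. By (3) and (4),

$$
\beta=(1+o(1))\,cpu,\qquad s\mu^2=o(u),\qquad s\mu=o(p),\qquad s\mu=o(\beta).
$$

The number $b_k$ is the upper $\alpha k/m$ quantile of $|\rho|$, where $\rho$ is a null sample correlation. The variable $\sqrt n\rho$ is uniformly sub-Gaussian and asymptotically standard normal. Hence $b_1=O(\sqrt{\log p/n})$ with an absolute constant, and $\sqrt n\,b_m\to z_\alpha=\Phi^{-1}(1-\alpha/2)$. Furthermore

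$$
2\sum_k(b_k-b_m)\le2m\,\mathbb E\big(|\rho|-b_m\ \big|\ |\rho|>b_m\big)\le(1+o(1))\,pu/z_\alpha .
$$

We have $\mathbb E\|\xi\|_F^2\le2K^2u^2$. Let $C_1=2K/\sqrt\delta$ and $\nu=C(K)\sqrt{\log p/n}$. By the inequalities of Markov and Bernstein, the event

$$
\|\xi\|_F\le C_1u,\qquad|\xi|_\infty+b_1\le\nu \tag{8}
$$

has probability at least $1-\delta/2-o(1)$. In Sections C–E we work on this event, and take $A$ large enough that $\mu\ge\nu$.

The constant $c=c(K,\delta)$ will be fixed in Lemma 10. Given $c$, choose $\alpha_0$ so that $z_{\alpha_0}\ge4C_1^2/c$. Since $(x-b/2)_+\le x^2/(2b)$, we then have

$$
2\sum_k(b_k-b_m)\le\beta,\qquad\sum_{i,j}(|\xi_{ij}|-b_m/2)_+\le\beta/4. \tag{9}
$$

## B Stability of the box-constrained likelihood

The following deterministic lemma is the main tool. It bounds the fitted covariance matrix entrywise, although $\|\Sigma\|$ may be of order $p$.

**Lemma 8.** *Let $T\ge2K$ and $0\le\tau\le T/p$. Let $\Theta\succ0$ satisfy $|\Theta_{\mathcal S^c}|_\infty\le\tau$, and put $H=(\Theta-\Theta^*)_{\mathcal S}$ and $Z=\Theta^{-1}-\Sigma$. Assume that $\|H\|_r\le\sqrt\nu$ and*

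$$
Z_{\mathcal S^c}=\zeta+V,\qquad|\zeta|_\infty\le\nu,\qquad V_{ij}\Theta_{ij}=\tau|V_{ij}|,
$$

*where $\zeta$ and $V$ are symmetric and vanish on $\mathcal S$. Suppose that either*

*(i) $\tau\ge2K/p$, or*

*(ii) $\|\Sigma\|\le p\nu$ and $|V|_1\le p^2\nu$.*

*Then $|Z+\Omega^{-1}H\Omega^{-1}|_\infty\le C(K,T)\,\nu$.*

*Proof.* Write $W=\Theta^{-1}$ and $\Delta=(\Theta-\Theta^*)_{\mathcal S^c}$. Set

$$
\varrho=\sqrt\nu,\qquad x=|Z|_\infty,\qquad y=\|Z\|_r/p .
$$

Then $|\Delta|_\infty\le2T/p$, $\|\Theta\|_r\le C$, $2K/p\le\nu$ and $d/p\le\varrho=o(1)$. We use repeatedly that multiplication by a symmetric $X$, on either side, increases $|\cdot|_\infty$ by a factor of at most $\|X\|_r$. A single subscript denotes a column.

**Case (i), Step 1: reduction to row averages.** The identity $\Theta^*Z\Theta=-(H+\Delta)$ can be written as

$$
\Omega Z\Omega+H=-\Delta+LZ\Theta-\Omega Z(H+\Delta-L).
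$$

Hence $|Z+\Omega^{-1}H\Omega^{-1}|_\infty\le C(\nu+y+\varrho x)$, and so $x\le C(\varrho+y)$. Therefore

$$
\varepsilon:=\nu+\varrho x\le C(\nu+\varrho y),
$$

and it suffices to show that $y\le C\nu$.

**Step 2: the slack in the box.** Off $\mathcal S$ we have $\Delta=\Theta+L$, so $\Delta_{ij}V_{ij}\ge(\tau-K/p)|V_{ij}|\ge(K/p)|V_{ij}|$. Summing over row $i$, and adding the contributions of $\zeta$ and of $\mathcal S$, gives

$$
\frac1p\sum_j|Z_{ij}|\le\frac{(\Delta Z)_{ii}}K+C\varepsilon. \tag{10}
$$

By concavity of $\log\det$, $\langle H+\Delta,Z\rangle\le0$. Thus $\operatorname{tr}(\Delta Z)\le p\varrho x$, and averaging (10) over $i$ yields $|Z|_1/p^2\le C\varepsilon$.

**Step 3: a single row.** From $Z\Theta^*=-W(H+\Delta)$ we get

$$
\Delta Z\Omega=\Delta ZL-\Delta Z\Delta-\Delta WH-\Delta\Sigma\Delta .
$$

The first two terms have entries at most $C|Z|_1/p^2\le C\varepsilon$. Since $\Delta W=-\Theta^*Z-HW$ and $|W|_\infty\le K+x$, the third has entries at most $C\varrho(x+\varrho)\le C\varepsilon$. The entries of the fourth are at most $\gamma=\max_j\Delta_j'\Sigma\Delta_j$. So $|\Delta Z|_\infty\le C(\varepsilon+\gamma)$. By (10), after absorbing the term $\varrho y$,

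$$
y\le C(\nu+\gamma).
$$

**Step 4: a spectral gap.** Let $(\sigma,v)$ be an eigenpair of $\Sigma$ with $\sigma>2K$. From $\Sigma(H+\Delta)=-Z\Theta$ and Lemma 6,

$$
|v'\Delta_j|\le C\big(\sqrt p\,y/\sigma+\varrho/\sqrt p\big),\qquad\sigma(v'\Delta_j)^2\le C(py^2/\sigma+\nu).
$$

Suppose that $w\ge\nu$, $R\ge2$, and $\Sigma$ has no eigenvalue in $(pw,Rpw]$. The eigenvalues up to $pw$ contribute at most $4T^2w$ to $\gamma$. The number of the others is bounded. Hence

$$
y\le C_0\Big(w+\frac{y^2}{Rw}\Big),
$$

where $C_0\ge1$ does not depend on $R$ or $w$. With $R=8C_0^2$, this inequality excludes the value $y=2C_0w$. By Lemma 6 we can take $w=R^j\nu$ for some integer $0\le j\le4K^4$ which depends only on $\Sigma$.

**Step 5: continuity.** For $t\in[0,1]$, let $\Theta(t)$ minimize $\langle\Sigma+t\zeta,X\rangle-\log\det X$ over $X\succ0$ subject to

$$
X_{\mathcal S}=\Theta^*_{\mathcal S}+tH,\qquad|X_{\mathcal S^c}|_\infty\le\tau .
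$$

The matrix $(1-t)\Theta^*+t\Theta$ is feasible. Hence the unique minimizers stay in a compact subset of the positive definite cone. Their optimality conditions pass to limits, so $\Theta(t)$ is continuous.

These conditions are the hypotheses of the lemma with $tH$ and $t\zeta$. In particular $\Theta(0)=\Theta^*$ and $\Theta(1)=\Theta$. Along the path, $y$ starts at zero and never equals $2C_0w$. Therefore $y<2C_0w\le C\nu$ at $t=1$.

**Case (ii).** If $\Omega+N\succ0$, then

$$
(\Omega+N)^{-1}=\Omega^{-1}-\Omega^{-1}N\Omega^{-1}+\Omega^{-1}N(\Omega+N)^{-1}N\Omega^{-1}. \tag{11}
$$

Take $N=-L$. Since $|L\Sigma L|_\infty\le K^2\|\Sigma\|/p$, we get $|\Sigma-\Omega^{-1}|_\infty\le C\nu$. Next take $N=H+\Delta-L$. Then

$$
|N\Sigma N|_\infty\le C(\varrho^2+\|\Sigma\|/p)\le C\nu,\qquad
|NZN|_\infty\le C(\varrho x+|Z|_1/p^2)\le C(\nu+\varrho x).
$$

So (11) gives $|Z+\Omega^{-1}H\Omega^{-1}|_\infty\le C(\nu+\varrho x)$. This implies $x\le C\varrho$, and the claim follows. ∎

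## C The restricted problem

We use the primal–dual witness method (Ravikumar et al., 2011), with the entries outside $\mathcal S$ capped instead of set to zero. Define, for $\tau\ge0$,

$$
F(\Theta,\tau)=\langle S,\Theta\rangle-\log\det\Theta+J_b(\Theta)+\beta\tau+\mu\sum_{i\ne j}(|\Theta_{ij}|-\tau)_+ .
$$

By the variational formula for the sum of the $k_0$ largest terms (Ogryczak and Tamir, 2003), $\min_\tau F(\Theta,\tau)$ is the Gslope objective. The minimum is attained exactly on $[|\theta|_{(k_0+1)},|\theta|_{(k_0)}]$. Thus $(\widehat\Theta,\hat\tau)$ minimizes $F$.

### C.1 An upper bound on the cap

Call a sequence of matrices $\Theta$ *close* if $\mu|(\Theta-\Theta^*)_{\mathcal S}|_1=O(s\mu^2)$. Write $G=\Theta_{\mathcal S^c}$ and

$$
\Psi(\Theta)=\mathcal K(\Theta,\Theta^*)+b_m|G|_1,
$$

$$
F_0=p-\log\det\Theta^*+\langle\xi,\Theta^*_{\mathcal S}\rangle+J_b(\Theta^*_{\mathcal S})+\mu|\Theta^*_{\mathcal S}|_{1,\rm off}.
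$$

Split $J_b$ into $b_m|\cdot|_{1,\rm off}$ and the sorted seminorm with weights $b_k-b_m$. This seminorm is monotone and subadditive. Using (9), $s\mu^2=o(u)$ and $s\mu=o(\beta)$, we obtain for close $\Theta$

$$
F(\Theta,\tau)-F_0=\Psi(\Theta)+\langle\xi,G\rangle+\mu\sum_{i,j}(|G_{ij}|-\tau)_++(1+o(1))\beta\tau+e+o(u), \tag{12}
$$

where $0\le e\le\beta|G|_\infty$.

**Lemma 9.** *There is $T=T(K,\delta,c,\alpha)\ge2K$ such that every close $\Theta$ with $F(\Theta,\tau)\le F(\Theta^*,K/p)$ satisfies $\tau\le T/p$ and $|G|_1\le Tp$.*

*Proof.* For each entry,

$$
|\xi_{ij}G_{ij}|\le\tfrac12b_m|G_{ij}|+\tau(|\xi_{ij}|-b_m/2)_++\mu(|G_{ij}|-\tau)_+ .
$$

By (9) and (12), $F(\Theta,\tau)-F_0\ge b_m|G|_1/2+\beta\tau/2-o(u)$. By (8) and (12), $F(\Theta^*,K/p)-F_0\le Cu$. ∎

Put $h=(\log p)/n$ for Theorem 1 and $h=2K^2\mu$ for Theorem 3. In both cases $ph\to\infty$, $h=O(\mu)$ and $dh=o(\sqrt\nu)$. Let

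$$
\mathcal D(\tau)=\{\Theta\succ0:\ |(\Theta-\Theta^*)_{\mathcal S}|_\infty\le h,\ |\Theta_{\mathcal S^c}|_\infty\le\tau\}.
$$

All these matrices are close. Let $(\Theta^\circ,\tau^\circ)$ minimize $F$ subject to $\Theta\in\mathcal D(\tau)$. By Lemma 9 a minimizer exists and $\tau^\circ\le T/p$.

### C.2 A lower bound on the cap

To apply Lemma 8 with strong factors we need $\tau^\circ\ge2K/p$. The sampling noise itself forces this.

**Lemma 10.** *There is $c=c(K,\delta)>0$ such that, if $\|\Sigma\|>p\nu$, then $\tau^\circ>2K/p$ on the event (8), outside a set of probability $o(1)$.*

*Proof.* Let $\Theta_0$ minimize $\Psi$ over $\mathcal D(2K/p)$, and put $G_0=(\Theta_0)_{\mathcal S^c}$. These matrices are not random. If $\tau^\circ\le2K/p$, then (8) and (12) give

$$
F(\Theta^\circ,\tau^\circ)-F_0\ge\Psi(\Theta_0)-2KC_1u-o(u). \tag{13}
$$

We construct a feasible pair with a smaller value.

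**The mass of $G_0$.** We have $\mathcal K(\Theta_0,\Theta^*)\le\Psi(\Theta^*)=O(u)$. Let $(\sigma,v)$ be the top eigenpair of $\Sigma$, so that $\sigma/u\to\infty$. Jensen's inequality and $x-1-\log x\ge x/2-1$ give

$$
\sigma\,v'\Theta_0v/2-1\le\mathcal K(\Theta_0,\Theta^*).
$$

Thus $v'\Theta_0v\to0$, whereas $v'(\Theta_0)_{\mathcal S}v\ge1/K-o(1)$. So $|v'G_0v|\ge1/(2K)$, and Lemma 6 yields $|G_0|_1\ge p/(8K^5)$.

**Moving the mass.** Let $\chi=Q\xi Q$ and $z=8K^5(6KC_1+3)$. For $i\ne j$, with $\operatorname{sign}(0)=1$, define

$$
a_{ij}=\pi_{ij}^{-1}\,\mathbf 1\{\operatorname{sign}(G_{0,ij})\chi_{ij}\le-z/\sqrt n\},\qquad E_{ij}=G_{0,ij}(a_{ij}-1),
$$

where $\pi_{ij}$ is the probability of the indicated event. Set $E_{ii}=0$.

The matrix $\chi$ is the sampling error of the covariance of $Qx$. That covariance, $\Gamma=Q\Sigma Q$, satisfies $\|\Gamma\|\le2K$ and $\Gamma_{ii}\ge Q_{ii}/(2K)\ge1/(4K)$. By the central limit theorem, $\pi_{ij}\ge\pi_0(K,\delta)>0$.

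Since $\|\Gamma\|_F^2\le4K^2p$, all but $o(p^4)$ quadruples of indices are distinct and have all six off-diagonal covariances at most $p^{-1/4}$ in absolute value. Recall that

$$
n\operatorname{Cov}(\chi_{ij},\chi_{kl})=\Gamma_{ik}\Gamma_{jl}+\Gamma_{il}\Gamma_{jk}.
$$

Along any sequence of such quadruples, the six variables $\sqrt n\chi_{ij}$ are therefore asymptotically independent and normal, by the multivariate Lyapunov theorem. So products of the bounded centred variables $a_{ij}-1$ over distinct pairs have expectation $o(1)$, uniformly over these quadruples. It follows that

$$
\mathbb E\operatorname{tr}E^4=o(1),\qquad\mathbb E\Big(\sum_{i\ne j}|G_{0,ij}|(a_{ij}-1)\Big)^2=o(p^2).
$$

Hence $\|E\|=o_P(1)$ and $|G_0+E|_1=|G_0|_1+o_P(p)$. The matrix $QEQ-E$ has bounded rank, so $|QEQ-E|_1=o_P(p)$ as well.

**Feasibility.** By Lemma 6 there is $T_1=T_1(K,\delta)$ with $2K/p+|QEQ|_\infty\le T_1/p$. We fix $c=1/(3T_1)$. Let $t=1/(4Kz_\alpha)$ and

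$$
\bar\Theta=(1-t)\Theta_0+t\Theta^*,\qquad\Theta_1=\bar\Theta+QEQ .
$$

We have $X=\Sigma^{1/2}\bar\Theta\Sigma^{1/2}\succeq tI$. The matrix $Y=\Sigma^{1/2}QEQ\Sigma^{1/2}$ satisfies $\|Y\|=o_P(1)$ and $\|Y\|_F=O(1)$. Since $ph\to\infty$, it follows that $\Theta_1\in\mathcal D(T_1/p)$ with probability tending to one.

**The objective.** For $x\ge t$ we have $(1-1/x)^2\le C_t(x-1-\log x)$, so $\|I-X^{-1}\|_F^2=O(u)$. By Taylor expansion and convexity,

$$
\mathcal K(\Theta_1,\Theta^*)\le\mathcal K(\bar\Theta,\Theta^*)+\langle I-X^{-1},Y\rangle+O(1)\le\mathcal K(\Theta_0,\Theta^*)+O(\sqrt u).
$$

Also $|(\Theta_1)_{\mathcal S^c}|_1\le|G_0|_1+3Ktp+o_P(p)$. Therefore $\Psi(\Theta_1)\le\Psi(\Theta_0)+u+o_P(u)$.

By construction $\langle\chi,G_0+E\rangle\le-z|G_0+E|_1/\sqrt n$. Hence

$$
\begin{aligned}
\langle\xi,(\Theta_1)_{\mathcal S^c}\rangle
&=\langle\xi,\bar\Theta_{\mathcal S^c}\rangle-\langle\chi,G_0\rangle+\langle\chi,G_0+E\rangle+o(u)\\
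&\le4KC_1u-(6KC_1+3)u+o_P(u).
\end{aligned}
$$

The terms of (12) involving $\beta$ are at most $(2+o(1))cT_1u\le u$. Altogether,

$$
F(\Theta_1,T_1/p)-F_0\le\Psi(\Theta_0)-(2KC_1+1)u+o_P(u).
$$

With probability tending to one this is incompatible with (13). ∎

### C.3 Optimality conditions

The constraints of the restricted problem are polyhedral. With $W^\circ=(\Theta^\circ)^{-1}$, $Z=W^\circ-\Sigma$ and $H=(\Theta^\circ-\Theta^*)_{\mathcal S}$, its optimality conditions read

$$
W^\circ-S=U+V+M. \tag{14}
$$

Here:

- $U\in\partial J_b(\Theta^\circ)$, so $|U|_\infty\le b_1$.
- $M$ is supported on $\mathcal S$ and lies in the normal cone of the box $\{|H|_\infty\le h\}$ at $H$.
- $V$ has zero diagonal and $V_{ij}\Theta^\circ_{ij}\ge0$. For $i\neq j$, $V_{ij}=0$ if $|\Theta^\circ_{ij}|<\tau^\circ$, and $|V_{ij}|=\mu$ if $|\Theta^\circ_{ij}|>\tau^\circ$.
- $|V_{\mathcal S}|_\infty\le\mu$ and $|V|_1\le\beta$, with $|V|_1=\beta$ if $\tau^\circ>0$.

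Consequently,

$$
|V_{\mathcal S^c}|_\infty\le\mu\quad\Longrightarrow\quad U+V\in\partial J_\lambda(\Theta^\circ)\ \text{ and }\ \tau^\circ\text{ minimizes }F(\Theta^\circ,\cdot). \tag{15}
$$

Apply Lemma 8 with $\zeta=(\xi+U)_{\mathcal S^c}$ and $V_{\mathcal S^c}$. If $\|\Sigma\|>p\nu$, case (i) holds by Lemma 10. Otherwise case (ii) holds, because $\beta\le p^2\nu$. So with probability at least $1-\delta$, both (8) and

$$
|Z+\Omega^{-1}H\Omega^{-1}|_\infty\le C_2\nu \tag{16}
$$

hold, where $C_2$ does not depend on $A$. The next two sections are deterministic on this event.

## D Proof of Theorem 1

Here $h=o(\nu)$. By (14) and (16), for $A$ large, $|Z|_\infty+\nu\le\mu$. Hence $|V_{\mathcal S^c}|_\infty\le\mu$ and $|M|_\infty\le2\mu$. In particular $\|M\|=o(1)$ and $\|M\|_F^2\le4s\mu^2$. Note also that $\|\Theta^\circ\|\le C$ and $s\mu^2\ge A^2\log p$.

Let $\widehat W=\widehat\Theta^{-1}$, so that $\widehat W-S\in\partial J_\lambda(\widehat\Theta)$. By (15) and the monotonicity of the subdifferential,

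$$
\mathcal K(\widehat\Theta,\Theta^\circ)+\mathcal K(\Theta^\circ,\widehat\Theta)=\langle W^\circ-\widehat W,\widehat\Theta-\Theta^\circ\rangle\le\langle M,\widehat\Theta-\Theta^\circ\rangle .
$$

Inequality (6) with $Y=2M$ gives $\mathcal K(\widehat\Theta,\Theta^\circ)\le Cs\mu^2$. Applying (6) to a small multiple of any symmetric $Y$ with $\|Y\|=O(1)$, we get

$$
\langle Y,\widehat\Theta-\Theta^\circ\rangle\le Cs\mu^2+\|Y\|_F^2/4. \tag{17}
$$

**Frobenius loss.** We have $\|\Theta^\circ-\Theta^*\|_F^2\le sh^2+C\le Cs\mu^2$. For $R=\widetilde\Theta-\Theta^*$, (7) and (17) yield

$$
\|R\|_F^2\le Cs\mu^2+\|R\|_F^2/4+\|R\|_F\|\Theta^\circ-\Theta^*\|_F .
$$

This proves the first claim.

**Kullback–Leibler loss.** We start from the identity

$$
\mathcal K(\widehat\Theta,\Theta^*)=\mathcal K(\widehat\Theta,\Theta^\circ)+\langle\Sigma-W^\circ,\widehat\Theta\rangle+\log\det(\Omega^{-1}\Theta^*)-\log\det(\Omega^{-1}\Theta^\circ). \tag{18}
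$$

Let $N=\Theta^\circ-\Omega$. Then $\|N\|\le C$ and $\|N\|_F^2\log p\le C(1+sh^2)\log p\le Cs\mu^2$. By (11),

$$
\Sigma-W^\circ\preceq P\Sigma P+Y,\qquad Y=Y_0+\Omega^{-1}N\Omega^{-1},\qquad Y_0=Q\Sigma Q-\Omega^{-1}.
$$

Since $\Theta^*Q\Sigma Q=Q$, we have $Y_0=\Omega^{-1}(LQ\Sigma Q-P)$. Thus $\|Y_0\|_F\le C$. Also $\langle Y_0,\Theta^*\rangle=\operatorname{tr}(\Omega^{-1}L)-\operatorname{tr}P$. Together with (17), this gives

$$
\langle Y,\widehat\Theta\rangle\le\operatorname{tr}(\Omega^{-1}L)+\operatorname{tr}(\Omega^{-1}N)+Cs\mu^2 .
$$

The eigenvalues of $\Omega^{-1}\Theta^\circ$ are at least $1/(Cp)$, because $|W^\circ|_\infty\le2K$. Hence

$$
\log\det(\Omega^{-1}\Theta^*)\le-\operatorname{tr}(\Omega^{-1}L),\qquad
-\log\det(\Omega^{-1}\Theta^\circ)\le-\operatorname{tr}(\Omega^{-1}N)+C\|N\|_F^2\log p .
$$

The traces cancel in (18), leaving $\mathcal K(\widehat\Theta,\Theta^*)\le Cs\mu^2+\langle P\Sigma P,\widehat\Theta\rangle$.

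Inequality (17) with $Y=\mu\operatorname{sign}(\widehat\Theta-\Theta^\circ)_{\mathcal S}$ shows that $\widehat\Theta$ is close. So $|\widehat\Theta|_1\le Cp$ by Lemma 9. The matrix $\widehat Z=\widehat W-\Sigma$ satisfies $|\widehat Z|_\infty\le2\mu$. For an eigenpair $(\sigma,v)$ of $\Sigma$ we have $\sigma v=\widehat Wv-\widehat Zv$, and therefore

$$
\sigma^2\,v'\widehat\Theta v\le2v'\widehat Wv+2|\widehat Zv|_\infty^2|\widehat\Theta|_1\le C(p+p^2\mu^2).
$$

In a pervasive model, the boundedly many eigenvalues above $2K$ are at least $p/K$. Hence $\langle P\Sigma P,\widehat\Theta\rangle\le C(1+p\mu^2)\le Cs\mu^2$. ∎

## E Proof of Theorem 3

Now $h=2K^2\mu$. Write $\mathcal T(X)=\Omega^{-1}X\Omega^{-1}$. This operator is positive definite, so there is a unique symmetric $H^\flat$ supported on $\mathcal S$ with

$$
\mathcal T(H^\flat)_{\mathcal S}=M+\mathcal T(H)_{\mathcal S}=(Z+\mathcal T(H)-\xi-U-V)_{\mathcal S}.
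$$

By (16), the entries on the right are at most $\mu+(C_2+1)\nu\le2\mu$ for $A$ large. By (5), $|\mathcal T(H^\flat)|_\infty\le2\mu$, so $|H^\flat|_\infty\le h$. Since $M$ is normal to the box at $H$,

$$
\langle\mathcal T(H^\flat-H),H^\flat-H\rangle=\langle M,H^\flat-H\rangle\le0 .
$$

Thus $H^\flat=H$ and $M=0$. Using (5) and (16) again, for $A$ large,

$$
|V_{\mathcal S^c}|_\infty\le(1-1/K)\{\mu+(C_2+1)\nu\}+(C_2+1)\nu\le\mu .
$$

By (14) and (15), $\Theta^\circ=\widehat\Theta$ and $\tau^\circ\le\hat\tau$. Fewer than $k_0$ pairs lie in $\mathcal S$, so also $\hat\tau\le\tau^\circ$. Hence $\widehat\Theta\in\mathcal D(\hat\tau)$ with $\hat\tau\le T/p$. This gives the entrywise bound and $\widehat E\subset\mathcal S$. Finally, if $|\Omega_{ij}|\ge3K^2\mu$, then $|\widehat\Theta_{ij}|\ge K^2\mu-K/p>\hat\tau$. ∎

## F Proof of Proposition 2

Let $D=d-1$ and $q=\lfloor p/(2D)\rfloor\ge\sqrt p$. Take $D$ left blocks and $D$ right blocks of $q$ nodes each, and join every left block to every right block by a perfect matching. Such a graph has degree at most $D$ and is described by a word of length $N=D^2q\asymp dp$ over $q$ symbols.

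There are $(q!)^{D^2}\ge(q/e)^N$ such words, and a Hamming ball of radius $N/2$ contains at most $2^Nq^{N/2}$ of them. So there is an $N/2$-separated family whose log-cardinality is at least a constant times $N\log p$.

Let $\Omega$ be $I$ plus $\epsilon$ times the adjacency matrix, where $\epsilon=c_0\sqrt{\log p/n}$, and let $L=0$. Since $D\epsilon\to0$, these models belong to $\mathcal C(K,d)$. Their squared Frobenius distances are at least $N\epsilon^2$. The Kullback–Leibler divergences between the samples are at most $CnN\epsilon^2$. For small $c_0$, Fano's inequality gives the Frobenius bound. The bound for $\mathcal K$ follows from (7). ∎

## G Proof of Theorem 5

### G.1 The noise

Write the $i$th column of the data as $f+e_i$, with independent $\mathcal N(0,I_n)$ vectors $f,e_1,\dots,e_p$. Then

$$
S=S^e+\varphi\mathbf 1\mathbf 1'+g\mathbf 1'+\mathbf 1g',\qquad S^e_{ij}=e_i'e_j/n,\quad\varphi=f'f/n,\quad g_i=f'e_i/n .
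$$

Let $\rho_{ij}$ be the cosine of the angle between $e_i$ and $e_j$. Given $e_i$, the variables $\rho_{ij}$, $j\ne i$, are independent with density $\psi(x)\propto(1-x^2)^{(n-3)/2}$. Put

$$
\eta=C_0\sqrt{\log p/n},\qquad\omega=1/(n\eta),\qquad D=1/(32\eta).
$$

For $C_0$ large, $\mathbb P(|\rho_{12}|>\eta/2)\le p^{-3}$. Moreover, with probability tending to one, $|\varphi-1|\le1/4$ and all of $|g_i|$, $|S^e_{ii}-1|$ and $|\rho_{ij}|$, $i\neq j$, are at most $\eta$. Then $|S^e_{ij}-\rho_{ij}|\le\eta^2$ for $i\ne j$.

Define $t\in(0,\eta/2]$ by $\mathbb P(\rho_{12}>t)=D/p$. On $[0,\eta/2]$ we have $\psi(x+\omega)\ge e^{-2}\psi(x)$, so $\mathbb P(t+\omega<\rho_{12}\le\eta)\ge D/(10p)$. Let $M$ have zero diagonal and

$$
M_{ij}=\operatorname{sign}(\rho_{ij})\,\mathbf 1\{t+\omega<|\rho_{ij}|\le\eta\}.
$$

By Chernoff's bound, with probability tending to one every row has at most $4D$ indices with $|\rho_{ij}|>t$, and at least $D/20$ indices with $M_{ij}=1$. We claim that, with probability tending to one,

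$$
\|M\|\le C\sqrt D\,\log p. \tag{19}
$$

Given $e_i$ and $e_k$ with $\rho_{ik}=r$, the pair $(\rho_{ij},\rho_{kj})$ has density

$$
\frac{n-2}{2\pi\sqrt{1-r^2}}\Big(1-\frac{x^2+y^2-2rxy}{1-r^2}\Big)_+^{(n-4)/2}.
$$

For $|x|,|y|,|r|\le\eta$ this equals $\psi(x)\psi(y)(1+O(n\eta^3))$. Since $M_{ij}$ is odd in $\rho_{ij}$, we get $|\mathbb E(M_{ij}M_{kj}\mid e_i,e_k)|\le Cn\eta^3(D/p)^2$ when $|r|\le\eta$.

Reveal $e_1,e_2,\dots$ in turn. Let $X_j$ be the symmetric matrix containing the entries $M_{ij}=M_{ji}$ with $i<j$, replaced by zero if more than $4D$ of these indices $i$ have $M_{ij}\neq0$. By the symmetry $e_j\mapsto-e_j$, the $X_j$ are martingale differences, and $\|X_j\|\le2\sqrt D$. On the events above, $\sum_jX_j=M$, and a row-sum bound gives

$$
\Big\|\sum_j\mathbb E_{j-1}X_j^2\Big\|\le6D+Cn\eta^3D^2\le CD\log p .
$$

The matrix Freedman inequality (Tropp, 2011) states that, for symmetric $p\times p$ martingale differences with $\|X_j\|\le R$,

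$$
\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge x,\ \Big\|\sum_j\mathbb E_{j-1}X_j^2\Big\|\le v\Big)\le2p\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
$$

This proves (19).

### G.2 Optimality

None of these events, and none of the $O_P$ and $o_P$ bounds below, depends on $\lambda$. Fix $\lambda>0$, drop it from the notation, and put $W=\widehat\Theta^{-1}$ and $\varepsilon=\|\widetilde\Theta-I\|_F$. The optimality conditions for Glasso give

$$
\langle W-S,Y\rangle\le\lambda|Y|_{1,\rm off}\ \text{ for all symmetric }Y,\qquad p=\langle S,\widehat\Theta\rangle+\lambda|\widehat\Theta|_{1,\rm off}. \tag{20}
$$

Comparing eigenvalues shows that

$$
W\succeq2aI-a^2\widetilde\Theta\qquad\text{for every }a\ge1. \tag{21}
$$

If $Y\mathbf 1=0$, then $\langle S,Y\rangle=\langle S^e,Y\rangle$. Note also that $\eta^2=o(\omega)$.

**Small penalties: $\lambda\le t+5\eta^2$.** Let $Q=I-\mathbf 1\mathbf 1'/p$ and $Y=Q(\|M\|I-M)Q\succeq0$. Then $\|Y\|_F\le2\sqrt p\|M\|$. Conjugation by $Q$ is a change of rank at most two, so $|Y+M|_1\le7p\|M\|$. By (20) and (21) with $a=1$,

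$$
\varepsilon\|Y\|_F\ge-\langle S^e-I,Y\rangle-\lambda|Y|_{1,\rm off}\ge(\omega-6\eta^2)|M|_1-21\eta p\|M\| .
$$

We have $|M|_1\ge pD/20$. By (19) and the assumption on $\log p$, $\eta\|M\|=o(\omega D)$. Therefore

$$
\varepsilon^2\gtrsim\frac{p\,\omega^2D}{\log^2p}\asymp\frac{p}{\sqrt n\,\log^{7/2}p}.
$$

**Large penalties: $\lambda=t+5\eta^2+\vartheta$ with $\vartheta>0$.** Put $\bar\vartheta=\min(\vartheta,1/2)$ and $a=1+\bar\vartheta$. Define a symmetric matrix $N$ by

$$
N_{ij}=\operatorname{sign}(\rho_{ij})(|\rho_{ij}|-t)_+\quad(i\ne j),\qquad N_{ii}=S^e_{ii}-1-4g_i^2 .
$$

Then $\|N\|\le4D\eta+2\eta\le1/4$, $\|N\|_F^2\le p\eta$, and $\operatorname{tr}N=O_P(\sqrt{p/n}+p\eta^2)=o_P(\omega p)$.

We use three facts:

- $|\widehat\Theta|_{1,\rm off}\ge\langle I-\mathbf 1\mathbf 1',\widehat\Theta\rangle$.
- $S-\bar\vartheta\mathbf 1\mathbf 1'\succeq S^e-4gg'$, because $\varphi-\bar\vartheta\ge1/4$.
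- $S^e-4gg'-I-N$ has zero diagonal and entries at most $t+5\eta^2$ in absolute value.

With these, the equality in (20) gives

$$
p\ge\langle aI+N,\widehat\Theta\rangle\ge\langle aI+N,\widetilde\Theta\rangle . \tag{22}
$$

If $\vartheta\ge1/2$, then $\operatorname{tr}\widetilde\Theta\le4p/5$, and so $\varepsilon^2\ge p/25$.

If $\vartheta<1/2$, let $Y$ be the Laplacian of the graph $\{M_{ij}=1\}$, scaled so that $\operatorname{tr}Y=p$. Then $Y\succeq0$, $Y\mathbf 1=0$ and $|Y|_{1,\rm off}=p$. The degrees are binomial with mean of order $D$, so $\|Y-I\|_F^2=O_P(p/D)=O_P(p\eta)$. It follows that

$$
\sum_i(S^e_{ii}-1)Y_{ii}=O_P(\sqrt{p/n}+p\eta^{3/2})=o_P(\omega p).
$$

By (20),

$$
\langle W,Y\rangle\le p-(t+\omega-\eta^2)p+\lambda p+o_P(\omega p)=ap-(1+o_P(1))\,\omega p .
$$

By (21) and (22), since $\operatorname{tr}(Y-I)=0$,

$$
\langle W,Y\rangle\ge ap+a\langle N,\widetilde\Theta\rangle-a^2\langle\widetilde\Theta-I,Y-I\rangle\ge ap-o_P(\omega p)-\varepsilon\,O_P(\sqrt{p\eta}).
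$$

Comparing the two bounds gives

$$
O_P(1)\,\varepsilon^2\ge\frac{p\,\omega^2}{\eta}\asymp\frac{p}{\sqrt n\,\log^{3/2}p}.
$$

Combining the cases, $\inf_\lambda\varepsilon^2\sqrt n\log^4p/p\to\infty$ in probability. Since $\|\Theta^*-I\|_F\le1$, the same holds with $\|\widetilde\Theta_\lambda-\Theta^*\|_F^2$ in place of $\varepsilon^2$. The bounds for the other two losses follow from (7). ∎
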